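\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\off}{\mathrm{off}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{\bf Quadratic convergence of Jacobi's method without eigenvalue gaps, with application to mixed precision preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic convergence theory of Jacobi's method requires the off-diagonal norm to be smaller than a gap in the spectrum. Low precision preconditioning often fails to achieve this, yet it speeds up the method. In this paper, we develop a theory that needs no gap. We first show that, for every real symmetric matrix $A$ with ordered diagonal, one row-cyclic sweep of ordering rotations gives a matrix $A'$ with $\|\diag(A')A'-A'\diag(A')\|_F\le7\|\off(A)\|_F^2$. Then we prove, in floating point arithmetic and with constants independent of the dimension, that after $k$ sweeps the entries decay like the inverse $k$th power of the distance between the associated eigenvalues. Extra rotations on close pairs therefore restore quadratic convergence for every symmetric matrix. For the mixed precision method, two sweeps suffice to square the accuracy of the preconditioner, apart from a number of rotations proportional, up to a logarithm, to the number of close pairs of eigenvalues. A relative version of the one-sweep bound is given for the one-sided Jacobi method.
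\end{abstract}

\section{Introduction}

Jacobi's method diagonalizes a real symmetric matrix $A$ of order $n$ by plane rotations. It is valued for its accuracy \cite{DV} and its parallelism. Unlike methods based on tridiagonalization, it also profits from an input that is already nearly diagonal. Its progress is measured by the Frobenius norm $S(A)$ of the off-diagonal part, and its cost by the number of sweeps, each made of $N=n(n-1)/2$ rotations.

The local convergence theory goes back to Henrici \cite{Hen}, Sch\"onhage \cite{Sch} and Wilkinson \cite{Wil}. If the eigenvalues are at least $\gamma$ apart and $S(A)<\gamma/4$, then a row-cyclic sweep gives a matrix $A'$ with
\begin{equation}\label{wilk}
S(A')\le C\,S(A)^2/\gamma ,
\end{equation}
where $C$ is an absolute constant. Van Kempen \cite{vK} and Hari \cite{H91} treated multiple and clustered eigenvalues occupying consecutive diagonal positions. Matej\v{a}s \cite{Mat} obtained scaled bounds in terms of relative gaps, and Hari \cite{H25} recently covered de Rijk's pivoting. All these results require a gap between eigenvalues, or between clusters, that exceeds the off-diagonal norm. They say nothing about a long chain of eigenvalues, each closer to its neighbor than $S(A)$.

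Such chains are common in mixed precision computations. Zhang and Bai \cite{ZB} and Gao, Ma and Shao \cite{GMS} precondition Jacobi's method with a decomposition computed at low precision. The accuracy of such methods is studied in \cite{HTWZ}, and a greedy pivot rule that takes gaps into account is proposed in \cite{SN}. Zhang and Bai proved a floating point version of \eqref{wilk} under a gap condition and a lower bound on every pivot, and they pointed out that their algorithm stays fast when the gap condition fails. In their Table 6.6 the condition is violated by factors of up to about $10^6$. In their Tables 6.1--6.2 the single-double method takes between $1.98N$ and $2.23N$ rotations on all geometric, arithmetic and random spectra. As far as we know, no existing convergence theorem covers this regime.

In this paper, we remove the gap from the theory. We use \emph{ordered} rotations, which put the larger of the two new diagonal entries first. We first prove that, for every symmetric $A$ with nonincreasing diagonal, one row-cyclic sweep gives
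\begin{equation}\label{main}
\Big(\sum_{i\ne j}(a'_{ii}-a'_{jj})^2(a'_{ij})^2\Big)^{1/2}\le7\,S(A)^2
\end{equation}
(Theorem \ref{one}). Thus each entry obeys \eqref{wilk} with its own gap in place of the smallest one. There is no assumption on the spectrum or on the size of $S(A)$. Without the ordering, no constant independent of $n$ is possible (Example \ref{ex}). Then we show that every further sweep gains one more power of the gap, until the level of the rounding errors is reached (Theorem \ref{many}). No lower bound on the pivots is needed.

These estimates lead to operation counts. Let $\nu_A(r)$ be the number of pairs $i<j$ with $\lambda_i(A)-\lambda_j(A)\le r$. With extra rotations on close pairs, any symmetric matrix with $S(A)=S$ is reduced to off-diagonal norm $\eps$ by at most
\begin{equation}\label{count}
N\lceil\log_2\log_2(2S/\eps)\rceil+32\,\nu_A(50S)\log_2(2S/\eps)
\end{equation}
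rotations (Theorem \ref{loglog}). The slow logarithmic term is charged only to the close pairs. In floating point arithmetic, a preconditioner of relative accuracy $\rho$ is refined to accuracy $O(\rho^2)$ by
\[
2N+O\big(\nu_A(600\sqrt\rho\,\|A\|)\log(1/\rho)\big)
\]
rotations (Theorem \ref{mixed} and Remark \ref{two}). Finally, we prove a version of \eqref{main} for the singular value decomposition (SVD) that involves neither a relative gap nor the condition number (Theorem \ref{svd}).

Several of our tools come from earlier work. Ordered rotations and their relation to Brockett's trace function \cite{Bro} are known from the Sort-Jacobi literature; see \cite{KHH}. Weighted matrix norms and conjugation by diagonal weights are standard in the study of off-diagonal decay \cite{CT,Jaf}. Revisiting pivots near the diagonal appears in the quasi-cyclic methods of \cite{Mas,RH} and in the SVD code of Drma\v{c} and Veseli\'c \cite{DrV}. Treating clusters separately is also part of the refinement method of Ogita and Aishima \cite{OA}.

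We use the following notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) and Frobenius norms, and $e_j$ is the $j$th unit vector. We write $\off(X)=X-\diag(X)$, $S(X)=\|\off(X)\|_F$ and $[X,Y]=XY-YX$. Absolute values of matrices and inequalities between them are entrywise. Eigenvalues are listed in nonincreasing order. Throughout, $D=\diag(d_1,\ldots,d_n)$ with $d_1\ge\cdots\ge d_n$, and the same letter is used for principal submatrices of $D$.

The paper is arranged as follows. Section 2 collects basic facts. Section 3 analyzes one and several sweeps. Section 4 derives the operation counts, Section 5 treats the SVD, and Section 6 contains concluding remarks.

\section{Preliminaries}

In this section, we define ordered rotations and recall two rounding error bounds.

For $p<q$, the usual Jacobi rotation in the $(p,q)$ plane has an angle $|\theta|\le\pi/4$ and annihilates $a_{pq}$ \cite[\S8.5]{GVL}. The \emph{ordered rotation} $J$ is this rotation, followed by an interchange of $p$ and $q$ if necessary, so that $B=J^TAJ$ has $b_{pq}=0$ and $b_{pp}\ge b_{qq}$. The interchange can be decided without rounding error by comparing $a_{pp}$ with $a_{qq}$, and by the sign of $a_{pq}$ in a tie. We call $s=|J_{qp}|$ the sine of $J$.

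\begin{lemma}\label{basic}
Let $B=J^TAJ$, where $J$ is the ordered rotation in the $(p,q)$ plane. Then $S(B)^2=S(A)^2-2a_{pq}^2$ and $\|B-D\|_F\le\|A-D\|_F$. If $\|A-D\|_F\le\eta$ and $d_p-d_q>\sqrt2\,\eta$, then no interchange occurs and
\begin{equation}\label{angle}
s\le\frac{|a_{pq}|}{a_{pp}-a_{qq}}\le\frac{|a_{pq}|}{d_p-d_q-\sqrt2\,\eta}.
\end{equation}
\end{lemma}
\begin{proof}
The first identity is standard. Since $b_{pp}$ is the larger eigenvalue of the pivot block, $b_{pp}\ge a_{pp}$. Hence
\[
\|B-D\|_F^2-\|A-D\|_F^2=-2(d_p-d_q)(b_{pp}-a_{pp})\le0 .
\]
Finally, $a_{pp}-a_{qq}\ge d_p-d_q-\sqrt2\eta>0$. The usual rotation then keeps the order of these two entries, and $|\sin\theta|\le\frac12|\tan2\theta|=|a_{pq}|/(a_{pp}-a_{qq})$.
\end{proof}

We assume the standard model of floating point arithmetic, without underflow or overflow, and store one triangle of each symmetric matrix. The next lemma follows from \cite[Lemma 3.5]{ZB}, since interchanges are exact.

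\begin{lemma}\label{round}
There is an absolute constant $c_0$ such that a rotation applied to $A_t$ at precision $\omega$ gives
\begin{equation}\label{model}
A_{t+1}=J_t^TA_tJ_t+Y_t,
\end{equation}
where $J_t$ is the exact ordered rotation for $A_t$, $Y_t=Y_t^T$ and $\|Y_t\|_F\le c_0\omega\|A_t\|$.
\end{lemma}

The following bound for the preconditioner is established in the proofs of \cite[Theorems 4.2 and 4.3]{ZB}, combined with Weyl's inequality. It requires no gap.

\begin{lemma}\label{pre}
Let $A\approx ZDZ^T$ be computed by a LAPACK eigensolver at precision $\upsilon$. Let $Q$ be obtained from $Z$ by the modified Gram--Schmidt process at precision $\omega\ll\upsilon$, and let $T_0=\mathrm{fl}(Q^TAQ)$. For sufficiently small $\upsilon$, there is a modestly growing function $\psi=\psi(n)$ such that $\|T_0-D\|_F\le\psi\upsilon\|A\|$ and $|d_i-\lambda_i(A)|\le\psi\upsilon\|A\|$ for all $i$.
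\end{lemma}

\section{Jacobi's method without a gap condition}

In this section, we first analyze one sweep in exact arithmetic and then any number of sweeps in floating point arithmetic.

A \emph{sweep} consists of the passes $i=1,\ldots,n-1$, where \emph{pass $i$} applies the ordered rotations $(i,i+1),\ldots,(i,n)$ in turn. We use the following objects.
\begin{itemize}
\item $B_i$ is the principal submatrix on the indices $i,\ldots,n$ at the start of pass $i$, and $B_i'$ is that submatrix at the end of the sweep. We put $B_n=B_n'$.
\item $r_i=(r_{il})_{l>i}$ is the part of row $i$ to the right of the diagonal at the end of pass $i$, written as a column. The same part at the end of the sweep is $r_i'$.
\item $V_i$ is the product of the rotations of pass $i$, restricted to the indices $\ge i$. The product of all later rotations of the sweep, restricted to the indices $>i$, is $U_i$.
\end{itemize}
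In exact arithmetic,
\begin{equation}\label{later}
r_i'=U_i^Tr_i,\qquad B_{i+1}'=U_i^TB_{i+1}U_i .
\end{equation}
A product of many large rotations is hard to estimate one factor at a time. The second identity lets us avoid this: $U_i$ maps one matrix close to $D$ to another, so it almost commutes with $D$.

\subsection{One sweep in exact arithmetic}

We begin with a formula for the entries that reappear during a pass.

\begin{lemma}\label{fill}
Let $s_m$ be the sine of the rotation $(i,m)$ and let $x=V_ie_i$. Then $|x_m|\le s_m$ for $m>i$, and
\[
r_{il}=\sum_{m>l}x_m\big((B_i-D)V_i\big)_{ml},\qquad l>i .
\]
\end{lemma}
\begin{proof}
Let $u_l$ and $v_l$ be the columns $i$ and $l$ of the product of the rotations $(i,i+1),\ldots,(i,l)$, and put $u_i=e_i$. Both vectors are supported on the indices $i,\ldots,l$. Moreover, $u_l^TB_iv_l=0$ and $v_l=V_ie_l$. Each $u_m$ equals $\pm(1-s_m^2)^{1/2}u_{m-1}\pm s_me_m$. Therefore $x=u_n$ is a multiple of $u_l$ plus $\sum_{m>l}x_me_m$, with $|x_m|\le s_m$. It follows that $r_{il}=x^TB_iv_l=\sum_{m>l}x_me_m^TB_iv_l$. Since $e_m^TDv_l=0$ for $m>l$, the formula holds.
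\end{proof}

We can now prove \eqref{main}.

\begin{theorem}\label{one}
Let $A$ be any real symmetric matrix with $a_{11}\ge\cdots\ge a_{nn}$, and let $D=\diag(A)$. In exact arithmetic, the matrix $A'$ obtained by one sweep satisfies
\[
\|[D,A']\|_F\le6\,S(A)^2,\qquad\|[\diag(A'),A']\|_F\le7\,S(A)^2 .
\]
\end{theorem}
\begin{proof}
Put $S=S(A)$ and $S'=S(A')$, and let $\pi_i=(\pi_{im})_{m>i}$ be the vector of the pivots annihilated in pass $i$. By Lemma \ref{basic} and \eqref{later}, every iterate is within $S$ of $D$ in the Frobenius norm, and
\begin{equation}\label{sums}
2\sum_i\|r_i\|^2=S'^2,\qquad2\sum_i\|\pi_i\|^2=S^2-S'^2 .
\end{equation}

Suppose that $d_i-d_l>2\sqrt2S$. For $m>l$, \eqref{angle} gives
\[
(d_i-d_l)s_m\le(d_i-d_m)s_m\le2|\pi_{im}| .
\]
By Lemma \ref{fill},
\[
(d_i-d_l)|r_{il}|\le2\sum_{m>l}|\pi_{im}|\,\big|((B_i-D)V_i)_{ml}\big| .
\]
We apply the Cauchy--Schwarz inequality and use $\|(B_i-D)V_i\|_F\le S$. For the remaining indices $l$ we use $d_i-d_l\le2\sqrt2S$. This yields
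\[
\|(d_iI-D)r_i\|\le2\sqrt2S\|r_i\|+2S\|\pi_i\| .
\]

By \eqref{later}, $[D,U_i]=U_i(B'_{i+1}-D)-(B_{i+1}-D)U_i$, so $\|[D,U_i]\|\le2S$. Hence
\[
\|(d_iI-D)r_i'\|\le\|(d_iI-D)r_i\|+2S\|r_i\|\le(2\sqrt2+2)S\|r_i\|+2S\|\pi_i\| .
\]
Taking the Euclidean norm over $i$ and using \eqref{sums}, we obtain
\[
\|[D,A']\|_F\le(2\sqrt2+2)SS'+2S\sqrt{S^2-S'^2}\le\big((2\sqrt2+2)^2+4\big)^{1/2}S^2\le6S^2 .
\]
Finally, $a'_{ii}-a'_{jj}$ differs from $d_i-d_j$ by at most $\sqrt2S$. Replacing $D$ by $\diag(A')$ thus adds at most $\sqrt2SS'$, and $(3\sqrt2+2)^2+4<49$.
\end{proof}

\begin{remark}
If the eigenvalues are at least $\gamma$ apart and $S(A)\le\gamma/4$, then $|d_i-d_j|\ge\gamma/2$ for $i\ne j$ and no interchange occurs. Theorem \ref{one} then gives \eqref{wilk} with $C=12$ for an ordered diagonal. In general, interchanges occur only for pairs with $d_p-d_q\le\sqrt2S(A)$.
\end{remark}

The following example shows that the interchanges cannot be omitted.

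\begin{example}\label{ex}
Let $n>289$, and let the nonzero entries in the upper triangle of $A$ be
\[
a_{jj}=2-j\ \ (j\ge3),\quad a_{12}=1,\quad a_{j,j+1}=-\sqrt2\ \ (2\le j<n),\quad a_{1n}=a_{2n}=\sqrt n .
\]
The diagonal is nonincreasing and $S^2:=S(A)^2=8n-6$. We apply a sweep of usual rotations, with the standard convention that a tie $a_{pp}=a_{qq}$ replaces the rows $p$ and $q$ by their difference and their sum, divided by $\sqrt2$.

The first rotation makes $a_{22}=1$, $a_{1n}=0$ and $a_{2n}=\sqrt{2n}$. By induction, just before the rotation $(1,j)$ with $j\ge3$ we have $a_{11}=a_{jj}=2-j$, $a_{1j}=1$ and $a_{1l}=0$ for $l>j$. Pass 1 ends with $a_{11}=1-n$, $a_{22}=1$ and $r_{12}=2^{-(n-2)/2}-\sqrt n$. The first component of $(B_2-a_{11}I)r_1$ therefore has modulus at least $n(\sqrt n-1)-S^2$. By \eqref{later}, the later passes do not change the norm of this vector. Dropping the off-diagonal part of $B_2'$ costs at most $S^2$, so
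\[
\|[\diag(A'),A']\|_F\ge n^{3/2}-n-2S^2\ge\tfrac18(\sqrt n-17)\,S(A)^2 .
\]
\end{example}

\subsection{Several sweeps in floating point arithmetic}

In this subsection, the iterates satisfy \eqref{model}, and $\eta$ and $\eps$ are positive numbers with
\begin{equation}\label{hyp}
\|A_t-D\|_F\le\eta\quad\text{for all }t,\qquad\sum_t\|Y_t\|_F\le\eps\le\eta/10 .
\end{equation}
By Lemma \ref{basic}, the first condition follows from the second if $\|A_0-D\|_F\le\eta-\eps$. In exact arithmetic we may take $\eta=\|A_0-D\|_F$ and $\eps$ arbitrarily small.

Let $h=100\eta$ and $\Omega=\eta/(10\eps)\ge1$. For $x\ge0$ and $k=0,1,\ldots$, define
\[
p_k(x)=\sum_{j=0}^k\frac{(x/h)^j}{j!},\qquad w_k(x)=\min\{\Omega,p_k(x)\} .
\]
Each $w_k$ is nondecreasing, $w_k(0)=1$, $w_k(x)\le e^{x/h}$, and
\begin{equation}\label{weights}
w_k(x+y)\le w_k(x)w_k(y),\qquad w_k(x)\le w_{k+1}(x)\le1+\frac xh\,w_k(x).
\end{equation}
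For $p_k$ these inequalities follow by comparing coefficients. Truncation at $\Omega$ clearly preserves the first two. For the last one, if $p_k(x)>\Omega$, then $x/h\ge\ln\Omega\ge1-1/\Omega$, so that $\Omega\le1+x\Omega/h$.

We measure matrices by
\[
\|X\|_k=\Big(\sum_{i,j}w_k(|d_i-d_j|)^2x_{ij}^2\Big)^{1/2}.
\]
Note that $\|X\|_k\le\Omega\|X\|_F$. Hence all rounding errors together have weighted norm at most $\Omega\eps=0.1\eta$.

We first show that an orthogonal matrix connecting two localized matrices preserves localization.

\begin{lemma}\label{transport}
Let $U$ be orthogonal and $U^T(D+E)U+Z=D+E'$, where $\|E\|_k+\|E'\|_k\le7\eta$ and $\|Z\|_F\le3\eps$. Let $c\in\mathbb R$, $w\in\{w_k,w_{k+1}\}$ and $W=\diag(w(|c-d_j|))$. Then $\|WU^TW^{-1}\|\le1.1$, and $\|U^TXU\|_k\le1.21\|X\|_k$ for every $X$.
\end{lemma}
\begin{proof}
Put $\kappa=\|[D,U]\|_k/h$. By \eqref{weights},
\[
|W_{jj}/W_{ll}-1|\le w(|d_j-d_l|)-1\le|d_j-d_l|\,w_k(|d_j-d_l|)/h .
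\]
Thus $\|WUW^{-1}-U\|_F\le\kappa$ and $\|WUW^{-1}\|\le1+\kappa$. The same holds for $U^T$. Apply these bounds with $w=w_k$ and $c=d_l$ to the $l$th column or row of $X$, and sum over $l$. We find that multiplication by $U$ or $U^T$ on either side increases $\|\cdot\|_k$ by a factor of at most $1+\kappa$. Since $[D,U]=UE'-EU-UZ$, we get
\[
100\eta\kappa\le7\eta(1+\kappa)+0.3\eta .
\]
Hence $\kappa<0.1$.
\end{proof}

The next lemma is the main step. It controls the trailing submatrices during a sweep and shows that each finished row gains one order. Let $W_i=\diag(w_{k+1}(d_i-d_l))_{l>i}$. In the presence of rounding errors, \eqref{later} becomes
\begin{equation}\label{later2}
r_i'=U_i^Tr_i+z_i,\qquad B'_{i+1}=U_i^TB_{i+1}U_i+Z_i ,
\end{equation}
where $\|Z_i\|_F\le\eps$ and $(2\sum_i\|z_i\|^2)^{1/2}\le\eps$. Indeed, $z_i$ is a sum over $t$ of orthogonal images of the part of row $i$ of $Y_t$ to the right of the diagonal, so the last bound follows from Minkowski's inequality.

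\begin{lemma}\label{passes}
Assume \eqref{hyp}, and consider a sweep that starts from a matrix $A$ with $\|\off(A)\|_k\le2\eta$. Then
\[
\|\off(B_i)\|_k\le2.7\eta\quad\text{for all }i,\qquad\Big(\sum_i\|W_ir_i\|^2\Big)^{1/2}\le1.12\eta .
\]
\end{lemma}
\begin{proof}
Write $w=w_k$ and $g=20\eta$, so that $w_k(g)\le w_{k+1}(g)\le e^{0.2}<1.25$. In pass $i$, call an index $m>i$ \emph{near} if $d_i-d_m\le g$ and \emph{far} otherwise. The near rotations precede the far ones. By \eqref{angle}, a far rotation with pivot $\pi_{im}$ has
\begin{equation}\label{far}
s_m\le\frac{1.1|\pi_{im}|}{d_i-d_m}\le0.055\,\frac{|\pi_{im}|}{\eta}.
\end{equation}

\emph{Step 1: weights adapted to a pass.} For $j\ge i$, put $\mu_j=\min\{d_j,d_i-g\}$. For matrices and vectors indexed by indices $\ge i$, define
\[
\|X\|_{(i)}^2=\sum_{j,l}w(|\mu_j-\mu_l|)^2x_{jl}^2,\qquad\|y\|_{(i)}^2=\sum_lw(\mu_i-\mu_l)^2y_l^2 .
\]
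We have $|\mu_j-\mu_l|\le|d_j-d_l|\le|\mu_j-\mu_l|+g$, and $|\mu_j-\mu_l|$ does not increase with $i$. Hence
\begin{equation}\label{compare}
\|X\|_{(i)}\le\|X\|_k\le1.25\|X\|_{(i)},\qquad\|X\|_{(i+1)}\le\|X\|_{(i)} .
\end{equation}
By \eqref{weights} and the Cauchy--Schwarz inequality, also
\begin{equation}\label{prod}
\|Xy\|_{(i)}\le\|X\|_{(i)}\|y\|_{(i)},\qquad\|yz^T\|_{(i)}\le\|y\|_{(i)}\|z\|_{(i)} .
\end{equation}
Let $\gamma_i=\|\off(B_i)\|_{(i)}$, and let $\delta_i$ be $\Omega$ times the sum of the $\|Y_t\|_F$ over pass $i$. Then $\gamma_1\le2\eta$ and $\sum_i\delta_i\le0.1\eta$.

\emph{Step 2: one pass.} Suppose that $\gamma_i+\delta_i\le2.1\eta$. For near $m$ we have $\mu_m=\mu_i$. An exact near rotation therefore removes its pivot and mixes only entries of equal weight. It does not increase the norm $\|\cdot\|_{(i)}$ of the off-diagonal part, however large its angle.

Take the absolute value of the off-diagonal part of the trailing submatrix after the near rotations. Add to it the corresponding parts of $|Y_t|$ for all far steps of the pass, and partition the result as
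\[
\begin{bmatrix}0&a^T\\a&G\end{bmatrix}.
\]
With $\alpha_i=\|a\|_{(i)}$ and $\beta=\|G\|_{(i)}$, we have
\begin{equation}\label{ab}
2\alpha_i^2+\beta^2\le(\gamma_i+\delta_i)^2\le(2.1\eta)^2 .
\end{equation}

At any moment after the near rotations, let $a^*$ and $G^*$ contain the largest absolute values that the corresponding off-diagonal entries have taken since the near rotations ended. Let $s$ contain the sines of the far rotations performed so far, with zeros elsewhere. Apart from $Y_t$, the rotation $(i,m)$ annihilates its pivot, increases $|a_{il}|$ by at most $s_m|a_{ml}|$, and increases $|a_{ml}|$ by at most $s_m|a_{il}|$, for $l\ne i,m$. Therefore
\[
a^*\le a+G^*s,\qquad G^*\le G+s(a^*)^T+a^*s^T .
\]
Let $\alpha^*$, $\beta^*$ and $\sigma$ be the norms $\|\cdot\|_{(i)}$ of $a^*$, $G^*$ and $s$. By \eqref{prod},
\begin{equation}\label{system}
\alpha^*\le\alpha_i+\sigma\beta^*,\qquad\beta^*\le\beta+2\sigma\alpha^* .
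\end{equation}

We claim that $\alpha^*\le1.2\alpha_i$ throughout the pass. This holds initially. If it holds just before a far rotation, then \eqref{far} and \eqref{ab} give $\sigma\le0.066\alpha_i/\eta\le0.1$ just after it. By \eqref{system},
\[
\alpha^*\le\frac{\alpha_i+\sigma\beta}{1-2\sigma^2}\le\frac{1.14}{0.98}\,\alpha_i\le1.2\alpha_i ,
\]
which proves the claim. At the end of the pass, \eqref{system} now gives $\beta^*\le\beta+0.16\alpha_i^2/\eta$. Using \eqref{ab},
\[
(\beta^*)^2\le\beta^2+\alpha_i^2\big(0.32\cdot2.1+0.16^2\cdot2.21\big)\le\beta^2+\alpha_i^2 .
\]
In particular, $\beta^*\le2.1\eta$. Since $\gamma_{i+1}\le\beta^*$ by \eqref{compare}, we conclude that
\begin{equation}\label{energy}
\gamma_{i+1}^2+\alpha_i^2\le(\gamma_i+\delta_i)^2 .
\end{equation}

\emph{Step 3: all passes.} By induction, \eqref{energy} gives
\[
\Big(\gamma_{i+1}^2+\sum_{j\le i}\alpha_j^2\Big)^{1/2}\le2\eta+\sum_{j\le i}\delta_j\le2.1\eta ,
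\]
and the assumption of Step 2 holds in every pass. The first assertion follows from \eqref{compare}.

\emph{Step 4: the finished rows.} Let $l$ be far. Once annihilated, the entry $(i,l)$ is refilled only by the rotations $(i,m)$ with $m>l$ and by rounding errors. Thus
\[
|r_{il}|\le\sum_{m>l}s_mG^*_{ml}+\sum_{t\text{ in pass }i}|(Y_t)_{il}| .
\]
For $m>l$, put $x=d_i-d_m>g$. By \eqref{weights},
\[
w_{k+1}(d_i-d_l)\le\Big(\frac1g+\frac1h\Big)x\,w(x)\le\frac{0.06}{\eta}\,x\cdot1.25\,w(\mu_i-\mu_m) .
\]
By \eqref{far}, $xs_m\le1.1a_m^*$. The far components of $W_ir_i$ therefore have norm at most
\[
\frac{0.0825}{\eta}\,\alpha^*\|G^*\|_F+\delta_i\le0.21\alpha_i+\delta_i .
\]
By Step 3, the Euclidean norm of these bounds over $i$ is at most $0.55\eta$. The near components of $W_ir_i$ have norm at most $1.25\|r_i\|$. By \eqref{hyp} and \eqref{later2}, $(2\sum_i\|r_i\|^2)^{1/2}\le\eta+\eps\le1.1\eta$. Altogether,
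\[
\sum_i\|W_ir_i\|^2\le\big(0.55^2+1.375^2/2\big)\eta^2\le(1.12\eta)^2 .\qedhere
\]
\end{proof}

Combining the two lemmas gives the main result of this section.

\begin{theorem}\label{many}
Assume \eqref{hyp}. After $k$ sweeps, $\|\off(A_{kN})\|_k\le2\eta$. In particular, for every $H>0$,
\[
\Big(\sum_{|d_i-d_j|\ge H}(A_{kN})_{ij}^2\Big)^{1/2}\le\max\Big\{2\eta\,k!\Big(\frac{100\eta}{H}\Big)^k,\ 20\eps\Big\}.
\]
\end{theorem}
\begin{proof}
The case $k=0$ follows from \eqref{hyp}. Assume the bound for $k$ and consider the next sweep. We show that $\|\off(B_i')\|_{k+1}\le2\eta$ by downward induction on $i$. This is trivial for $i=n$.

Suppose that it holds for all indices larger than $i$, and let $i\le j<n$. Then $\|B'_{j+1}-D\|_k\le3\eta$, while $\|B_{j+1}-D\|_k\le3.7\eta$ by Lemma \ref{passes}. By \eqref{later2}, Lemma \ref{transport} applies to $U_j$ and gives $\|W_jU_j^Tr_j\|\le1.1\|W_jr_j\|$. Using Lemma \ref{passes} again,
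\[
\|\off(B'_i)\|_{k+1}=\Big(2\sum_{j\ge i}\|W_jr_j'\|^2\Big)^{1/2}\le\sqrt2\cdot1.1\cdot1.12\eta+\Omega\eps<2\eta .
\]
Taking $i=1$ completes the induction on $k$. The second assertion follows by dividing by $w_k(H)$.
\end{proof}

\begin{remark}
The proof uses the interchanges only through the first condition in \eqref{hyp}. Theorem \ref{many} thus also holds for the usual row-cyclic method analyzed in \cite{ZB}, with any $\eta$ that bounds $\|A_t-D\|_F$ along the run. The interchanges make such a bound available in advance.
\end{remark}

\section{A mixed precision preconditioned Jacobi method without a gap condition}

By Section 3, the sweeps remove the entries that belong to distant pairs. In this section, we remove the remaining entries by rotating close pairs only.

Fix $H>0$, and let $K$ be the number of pairs $i<j$ with $d_i-d_j<2H$. For $b=0,1$, let $\mathcal P_b$ be the partition of $\{1,\ldots,n\}$ into the level sets of $i\mapsto\lfloor(d_i-bH)/(2H)\rfloor$. We call these sets \emph{windows}. In each partition, at most $K$ pairs share a window. If $i$ and $j$ share a window in neither partition, then $|d_i-d_j|>H$, since the half-open interval between $d_i$ and $d_j$ contains two multiples of $H$. No gap is required at the boundary of a window.

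For a given partition, write $T=T_\ins+T_\out$, where $T_\ins$ is the block diagonal part. A \emph{window stage} of length $L$ applies $L$ ordered rotations, each to an off-diagonal entry of $T_\ins$ of largest modulus. It stops early if $T_\ins$ is diagonal.

\begin{lemma}\label{window}
Let $S(T)\le\eta$, $0<\tau\le\eta$ and $L=\lceil2K\ln(\eta/\tau)\rceil$. Suppose that a window stage of length $L$ transforms $T$ into $\tilde T$, with $\sum_t\|Y_t\|_F\le\eps$. Then $S(\tilde T_\ins)\le\tau+\eps$ and
\[
\tilde T_\ins=U^TT_\ins U+Z_\ins,\qquad\tilde T_\out=U^TT_\out U+Z_\out,
\]
where $U$ is block diagonal and orthogonal, and $\|Z\|_F\le\eps$.
\end{lemma}
\begin{proof}
All rotations are block diagonal, which gives the two identities. If $K=0$, nothing else needs proof. Otherwise each pivot satisfies $2t_{pq}^2\ge S(T_\ins)^2/K$. A step thus multiplies $S(T_\ins)$ by at most $e^{-1/(2K)}$ and then adds at most $\|Y_t\|_F$.
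\end{proof}

The following theorem is Wilkinson's bound \eqref{wilk} with a free parameter in place of the gap.

\begin{theorem}\label{quad}
Let $A$ be symmetric with nonincreasing diagonal $D$. Let $S(A)\le\eta$, $H>0$ and $0<\tau\le\eta$. In exact arithmetic, apply one sweep, followed by window stages of length $\lceil2K\ln(\eta/\tau)\rceil$ for $\mathcal P_0$ and then for $\mathcal P_1$. The result $A''$ satisfies
\[
S(A'')\le10\eta^2/H+2\tau .
\]
\end{theorem}
\begin{proof}
Let $T$ be the matrix after the sweep and $\tilde T=U^TTU$ the matrix after the first stage, both split according to $\mathcal P_0$. The matrices $T_\ins$ and $\tilde T_\ins=U^TT_\ins U$ are within $\eta$ of $D$, so $\|[D,U]\|\le2\eta$. By Theorem \ref{one} and the product rule for commutators,
\[
\|[D,\tilde T_\out]\|_F\le\|[D,T_\out]\|_F+2\|[D,U]\|\,\|T_\out\|_F\le10\eta^2 .
\]
An entry of $\tilde T$ outside the windows of $\mathcal P_1$ either belongs to $\off(\tilde T_\ins)$, or belongs to $\tilde T_\out$ and has $|d_i-d_j|>H$. These entries thus have Frobenius norm at most $\tau+10\eta^2/H$. The second stage preserves this norm and reduces the norm of the other off-diagonal entries to at most $\tau$.
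\end{proof}

Iterating Theorem \ref{quad} gives the count announced in the introduction.

\begin{theorem}\label{loglog}
Let $A$ be any real symmetric matrix, $S=S(A)$ and $0<\eps\le S/2$. In exact arithmetic, symmetric permutations, sweeps and window stages reduce the off-diagonal norm to at most $\eps$ with a number of rotations bounded by \eqref{count}.
\end{theorem}
\begin{proof}
Put $H=24S$ and $\eta_j=2S\cdot2^{-2^j}$, so that $\eta_0=S$ and $\eta_{j+1}=12\eta_j^2/H$. In round $j=0,1,\ldots$, sort the diagonal and apply Theorem \ref{quad} with $\eta=\eta_j$ and $\tau=\eta_j^2/H$. The off-diagonal norm is then at most $\eta_{j+1}$. Hence $m=\lceil\log_2\log_2(2S/\eps)\rceil$ rounds suffice.

By Weyl's inequality, the sorted diagonal entries are within $S$ of the eigenvalues. So $K\le\nu:=\nu_A(50S)$ in every round. Each stage of round $j$ has length at most $\lceil2\nu(\ln12+2^j\ln2)\rceil\le8\nu2^j$. All stages together use at most $16\nu2^m\le32\nu\log_2(2S/\eps)$ rotations.
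\end{proof}

For $\nu_A(50S)=0$, the bound \eqref{count} is the count given by quadratic convergence. For $\nu_A(50S)=N$, it has the order of the classical bound for the largest pivot rule \cite[\S8.5]{GVL}.

We now turn to mixed precision. Algorithm \ref{alg} keeps the preconditioner of \cite{ZB}, and all steps after the first are carried out at precision $\omega$. Because of Theorem \ref{many}, the window stages are needed only once, at the end.

\begin{algorithm}[!htb]
\caption{A mixed precision preconditioned Jacobi method with window stages.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A symmetric matrix $A$, an integer $k\ge1$, a number $\eta\ge2\psi\upsilon\|A\|$, and a tolerance $0<\eps\le\eta/10$.
\STATE Compute $A\approx ZDZ^T$ at precision $\upsilon$, with $d_1\ge\cdots\ge d_n$.
\STATE Orthogonalize $Z$ to obtain $Q$, and form $T_0=\mathrm{fl}(Q^TAQ)$.
\STATE Apply $k$ sweeps to $T_0$.
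\STATE Set $H=100k\eta(\eta/\eps)^{1/k}$, determine $K$, and set $L=\lceil2K\ln(\eta/\eps)\rceil$.
\STATE Apply a window stage of length $L$ for $\mathcal P_0$, and then one for $\mathcal P_1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{mixed}
Let $A$ be any real symmetric matrix, and let the precisions be as in Lemma \ref{pre}. Algorithm \ref{alg} performs at most
\[
R=kN+2\lceil2K\ln(\eta/\eps)\rceil
\]
rotations, where $K\le\nu_A(3H)$. If $\eps\ge c_0R\,\omega(\|A\|+2\eta)$, then the computed final matrix $\hat T$ satisfies $S(\hat T)\le31\eps$. Moreover, $\hat T$ is orthogonally similar to a matrix within $\eps$ of $T_0$ in the Frobenius norm.
\end{theorem}
\begin{proof}
By Lemma \ref{pre}, $|d_i-\lambda_i(A)|\le\eta/2$, so $K\le\nu_A(2H+\eta)\le\nu_A(3H)$. Also $\|T_0-D\|_F\le\eta/2$. As long as $\|T_t-D\|_F\le\eta$, Lemma \ref{round} gives $\|Y_t\|_F\le\eps/R$. By Lemma \ref{basic} and induction, \eqref{hyp} therefore holds for the whole run. This also proves the last assertion.

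Let $T$ be the matrix after the sweeps and $\tilde T$ the matrix after the first stage, both split according to $\mathcal P_0$. Theorem \ref{many} gives $\|\off(T)\|_k\le2\eta$. By Lemma \ref{window} with $\tau=\eps$, we have $S(\tilde T_\ins)\le2\eps$ and
\[
U^TT_\ins U+\big(Z_\ins-\off(\tilde T_\ins)\big)=\diag(\tilde T) .
\]
Here $\|T_\ins-D\|_k\le3\eta$, $\|\diag(\tilde T)-D\|_k\le\eta$, and the term in parentheses has Frobenius norm at most $3\eps$. Lemma \ref{transport} thus yields $\|U^TT_\out U\|_k\le2.42\eta$.

Since $p_k(H)\ge(H/h)^k/k!\ge\eta/\eps>\Omega$, all positions with $|d_i-d_j|>H$ have weight $\Omega$. The entries of $\tilde T_\out$ in these positions therefore have Frobenius norm at most $2.42\eta/\Omega+\eps\le26\eps$. As in the proof of Theorem \ref{quad}, the part of $\tilde T$ outside the windows of $\mathcal P_1$ has norm at most $28\eps$. The second stage adds at most $\eps$ to this norm and reduces the norm of the other off-diagonal entries to at most $2\eps$.
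\end{proof}

\begin{remark}\label{two}
Let $\rho=\eta/\|A\|\le1/10$, and take $k=2$ and $\eps=\rho^2\|A\|$. Then $H=200\sqrt\rho\,\|A\|$. The rounding condition holds if $\omega\le\rho^2/(2c_0R)$, which for $\omega\le\upsilon^2$ only asks that $\eta\ge\sqrt{2c_0R}\,\upsilon\|A\|$. Suppose that $\nu_A(3H)\le cNH/\|A\|$. This holds with $c=6$ for eigenvalues equally spaced from $0$ to $\|A\|$. Then
\[
R\le\big(2+O(c\sqrt\rho\,\log(1/\rho))\big)N+2 ,
\]
with an absolute implied constant. The hypothesis allows multiple eigenvalues, and it allows all consecutive gaps to be smaller than $S(T_0)$. This agrees with the counts of about $2N$ observed in \cite{ZB}. The agreement is qualitative: our final stage differs from theirs, and our constants are too pessimistic to predict their tables.
\end{remark}

\section{The one-sided Jacobi method for the SVD}

In this section, we prove a scaled version of Theorem \ref{one}, in exact arithmetic. Let $C=[c_1,\ldots,c_n]$ have full column rank. A one-sided sweep multiplies $C$ on the right by the ordered rotations of a sweep on $A=C^TC$. Its progress is measured by the cosines of the angles between the columns.

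\begin{theorem}\label{svd}
Let $d_j=\|c_j\|^2$ be nonincreasing, and suppose that
\[
S:=\Big(\sum_{i\ne j}\cos^2\angle(c_i,c_j)\Big)^{1/2}\le\frac1{20}.
\]
Put $\rho_{ij}=|d_i-d_j|/\max\{d_i,d_j\}$. The columns $c_j'$ obtained by one sweep satisfy
\[
\Big(\sum_{i\ne j}\rho_{ij}^2\cos^2\angle(c_i',c_j')\Big)^{1/2}\le10S^2 .
\]
\end{theorem}
\begin{proof}
Let $E_t=D^{-1/2}A_tD^{-1/2}-I$ and $f_t=\tr E_t-\ln\det(I+E_t)$. An ordered rotation preserves the determinant and changes the trace by $(d_p^{-1}-d_q^{-1})(b_{pp}-a_{pp})\le0$. So $f_t\le f_0$. The function $x-\ln(1+x)$ is at least $x^2/(2+2|x|)$ for $x>-1$, and at most $x^2/(2-2|x|)$ for $|x|<1$. Applying this to the eigenvalues of $E_t$ and $E_0$ gives
\[
\frac{\|E_t\|_F^2}{1+\|E_t\|_F}\le2f_0\le\frac{S^2}{1-S},\qquad\text{so}\qquad\|E_t\|_F\le\eta:=\frac S{1-S}\le\frac1{19}.
\]

Let $\zeta_i=(\zeta_{im})_{m>i}$ contain the cosines annihilated in pass $i$. The rotation $(i,m)$ multiplies the product of the diagonal entries by $1-\zeta_{im}^2$. By Hadamard's inequality and $\tr E_0=0$,
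\begin{equation}\label{cos}
2\sum_i\|\zeta_i\|^2\le-2\ln\det(I+E_0)=2f_0\le\eta^2 .
\end{equation}

Let $V$ be $V_i$ or $U_i$, and put $G=D^{1/2}VD^{-1/2}$. Let $E$ and $E'$ be the corresponding submatrices of $E_t$ before and after applying $V$. Then
\[
G^T(I+E)G=I+E',\qquad[D,G]=GDE'-DEG .
\]
With $\chi^2=(1+\eta)/(1-\eta)\le10/9$, it follows that
\begin{equation}\label{G}
\|G\|\le\chi,\qquad\|G^{-1}\|\le\chi,\qquad\|[D,G]\|\le2\chi\eta d_i .
\end{equation}

Define the scaled rows $\hat r_i=d_i^{-1/2}D^{-1/2}r_i$ and $\hat r'_i=d_i^{-1/2}D^{-1/2}r'_i$, and let $L_i=I-D/d_i=\diag(\rho_{il})_{l>i}$. For $V=V_i$, Lemma \ref{fill} gives
\[
|\hat r_{il}|=\Big|\sum_{m>l}x_m\sqrt{d_m/d_i}\,(EG)_{ml}\Big|\le\sum_{m>l}s_m|(EG)_{ml}| .
\]
Suppose that $\rho_{il}>3\eta$ and $m>l$. Just before the rotation $(i,m)$, we have $a_{ii}-a_{mm}\ge\rho_{im}d_i/2$ and $|a_{im}|\le(1+\eta)d_i|\zeta_{im}|$. Hence $\rho_{il}s_m\le2(1+\eta)|\zeta_{im}|$. Since $\|EG\|_F\le\chi\eta$,
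\[
\|L_i\hat r_i\|\le3\eta\|\hat r_i\|+2(1+\eta)\chi\eta\|\zeta_i\| .
\]
For $V=U_i$, we have $\hat r_i'=G^T\hat r_i$. By \eqref{G},
\[
\|L_i\hat r_i'\|\le\chi\|L_i\hat r_i\|+2\chi\eta\|\hat r_i\|\le5\chi^2\eta\|\hat r_i'\|+2(1+\eta)\chi^2\eta\|\zeta_i\| .
\]
Now use $2\sum_i\|\hat r_i'\|^2\le\eta^2$, \eqref{cos}, and $|\cos\angle(c'_i,c'_l)|\le|\hat r'_{il}|/(1-\eta)$. The left-hand side of the asserted inequality is at most $(7+2\eta)\chi^2\eta^2/(1-\eta)<10S^2$.
\end{proof}

\begin{remark}
Let $M$ have condition number $\kappa(M)$. The SVD preconditioner of \cite[\S5]{ZB} gives $MQ=Y\Sigma+F$, where $Y$ has orthonormal columns, $\Sigma$ contains the low precision singular values, and $\|F\|_F=O(\upsilon\|M\|)$. Here the constants depend on the dimensions. Thus $C=MQ$ has $S=O(\upsilon\kappa(M))$ when this quantity is small, and Theorem \ref{svd} applies once the columns are sorted. In contrast, \cite[Theorem 5.6]{ZB} requires $\upsilon\|M\|^2$ to be small compared with every difference of squared singular values.
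\end{remark}

\section{Conclusions}

We have shown that the quadratic effect of a row-cyclic Jacobi sweep does not depend on a gap in the spectrum. With ordered rotations, each entry is reduced according to its own gap, and each further sweep gains another power of that gap. The constants are absolute, and the estimate survives rounding errors. This gives quadratic convergence for every symmetric matrix at an extra cost governed by the number of close pairs, and it supports the mixed precision method in the regime that earlier analyses exclude.

The operation counts concern the method with window stages. We do not claim that sweeps alone make $S(A)$ decrease quadratically, and we have made no numerical experiments. Two questions remain open: whether the Frobenius norm in \eqref{hyp} can be replaced by the spectral norm, and whether Theorem \ref{many} has a scaled analogue for the one-sided method.

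\end{document}
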